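# The Logarithmic Approximation Ratio for Probabilistic Label Trees Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of building a probabilistic label tree of minimum training cost for a data set with $m$ labels. Busa-Fekete et al. (2019) showed that a balanced tree, chosen without looking at the data, is an $O(\log m)$-approximation, and they asked whether this ratio is tight. We prove that it is: under the Gap Exponential Time Hypothesis, no polynomial-time algorithm has ratio $o(\log m)$, even if every label has exactly two positive examples. We also give, for every $\varepsilon>0$, a polynomial-time algorithm with ratio $\varepsilon\ln m$ for large $m$. Thus every constant multiple of $\log m$ is attainable, and no ratio of smaller order is. Under the Exponential Time Hypothesis alone, the same reduction gives a lower bound of $\log m/(\log\log m)^{O(1)}$.

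## 1 Introduction

Low cost per example is a basic requirement for learning with very many labels. Label trees meet it by placing the labels at the leaves of a tree and a binary classifier at each node. Probabilistic label trees (PLTs) [15, 16] apply this scheme to multi-label probability estimation. They generalize hierarchical softmax and conditional probability trees [4], and they underlie systems such as Parabel [22] and extremeText [23].

The cost of training a PLT depends on the tree. An example updates the classifiers on the paths to its positive labels, together with their siblings. When co-occurring labels are close in the tree, these paths overlap and the number of updates drops. A good tree can therefore need a constant number of updates per positive label on data where an arbitrary balanced tree needs a logarithmic number.

Busa-Fekete et al. [5] initiated the study of finding the cheapest tree. They proved that the exact problem is NP-hard, identified tractable special cases, and obtained an $O(\log m)$-approximation for general data with $m$ labels. This guarantee holds for a balanced tree that ignores the data. They left open whether it is tight, that is, whether an efficient algorithm can use the co-occurrence of labels to get a ratio of smaller order.

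**Contributions.** We determine the order of the best approximation ratio attainable in polynomial time. Our main result is a reduction from satisfiability to instances whose optimal cost is either $O(m)$ or $\Omega(m\log m)$ (Theorem 1). It rules out the ratio $o(\log m)$ under the randomized Gap Exponential Time Hypothesis (Gap-ETH). It also rules out $\log m/(\log\log m)^{c}$, for a constant $c$, under the randomized Exponential Time Hypothesis (ETH). Every label in the hard instances has two positive examples. We complement the reduction with an algorithm that makes the constant in front of $\log m$ arbitrarily small in polynomial time (Theorem 2). This algorithm also explains the choice of assumptions: under ETH, ordinary NP-hardness reductions cannot prove a bound anywhere near $\log m$.

Section 2 defines the problem, and Section 3 recalls the known upper bound and the complexity assumptions. Section 4 states the two theorems, Section 5 derives their consequences, and Section 6 discusses earlier work. The full proofs are in the appendix.

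## 2 Notation and Preliminaries

We use the cost model of [5, 16]. The input is a label matrix $Y\in\{0,1\}^{n\times m}$ with $n$ examples and $m\ge2$ labels. For $P\subseteq[m]$, let
$$f(P):=\bigl|\{i\in[n] : Y_{ij}=1\text{ for some }j\in P\}\bigr|.$$
The function $f$ is monotone and subadditive. We write $W:=\sum_j f(\{j\})$ for the number of ones in $Y$, and we set $H:=\lceil\log_2 m\rceil$.

A *label tree* is a rooted tree whose leaves are the labels. For a node $v$, let $L_v$ be the set of labels below $v$ and $\deg(v)$ the number of its children. Every example is used to train the root. It is also used to train each child of $v$ if it has a positive label in $L_v$. The *training cost* is therefore
$$\operatorname{cost}(T):=n+\sum_{v\text{ internal}}\deg(v)\,f(L_v).\tag{1}$$
Let $\mathrm{OPT}$ be the minimum of (1) over all label trees. Deleting labels or contracting nodes with one child never increases the cost.

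An algorithm has *ratio* $\rho(m)$ if, for all sufficiently large $m$, it returns a tree of cost at most $\rho(m)\,\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$. Repeating it and keeping the best tree raises this probability to $0.99$.

A graph without isolated vertices defines an instance through its incidence matrix: examples are vertices and labels are edges. Each label then has two positive examples, $n\le 2m$, and $f(P)$ is the number of vertices touched by $P$.

## 3 Known Bounds and Complexity Assumptions

**Balanced trees.** Suppose that we have trees on disjoint nonempty label sets $P_1,\dots,P_k$, and we join their roots by a balanced binary tree. The new nodes occupy at most $H$ levels. Subadditivity on each level gives
$$\sum_{v\text{ new}}f(L_v)\le H\sum_{i=1}^k f(P_i).\tag{2}$$
Charging each leaf to its parent in (1) gives
$$\mathrm{OPT}\ge n+W.\tag{3}$$
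Applying (2) to singletons and comparing with (3) recovers the $O(\log m)$ ratio of [5].

**Assumptions.** A 3-CNF formula is *$\Delta$-bounded* if each variable occurs in at least one and at most $\Delta$ clauses. It is *$\delta$-unsatisfiable* if every assignment violates at least a $\delta$ fraction of the clauses. Both hypotheses below concern bounded-error randomized algorithms.

- **ETH** [14]. For some $\beta>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\beta M})$.
- **Gap-ETH** [9, 19]. For some $\beta,\delta>0$ and some $\Delta$, satisfiable and $\delta$-unsatisfiable $\Delta$-bounded formulas with $M$ clauses cannot be distinguished in time $O(2^{\beta M})$.

These are standard equivalent forms of the hypotheses. Sparsification [9, 14] lets us count clauses instead of variables. Expander replacement [21] bounds the number of occurrences at a linear increase in size.

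With ETH we use the quasi-linear PCP theorem [8]. It provides constants $a_0,\delta,\Delta$ and a polynomial-time map with the following properties. A 3-CNF formula with $M_0$ clauses, $M_0$ large, is mapped to a $\Delta$-bounded formula with $M$ clauses, where $M_0\le M\le M_0(\ln M_0)^{a_0}$. Satisfiable formulas stay satisfiable, and unsatisfiable ones become $\delta$-unsatisfiable.

## 4 Approximability of the Training Cost

Our main result is an unconditional reduction. A parameter $r$ trades its running time against the size of the gap.

**Theorem 1 (Logarithmic gap).** *For all $\delta>0$ and $\Delta$ there are constants $C,r_0$ and a randomized algorithm with the following properties. Its input is an integer $r\ge r_0$ and a $\Delta$-bounded formula $\varphi$ with $M\ge r^6$ clauses. It runs in time $\exp(CM\ln r/r)$ and outputs a graph instance. With probability at least $0.99$, this instance has $m\ge e^{M/r}$ labels and satisfies*
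$$
\begin{aligned}
\varphi\text{ is satisfiable}&\ \Longrightarrow\ \mathrm{OPT}\le 80\,m,\\
\varphi\text{ is }\delta\text{-unsatisfiable}&\ \Longrightarrow\ \mathrm{OPT}\ge r^{-13}\,m\ln m.
\end{aligned}
$$

The proof builds a bipartite graph. If $\varphi$ is $\delta$-unsatisfiable, every subgraph with at most $m^{1/\mathrm{poly}(r)}$ vertices is sparse, so merging labels saves little over logarithmically many scales. If $\varphi$ is satisfiable, large complete bipartite subgraphs (bicliques) cover the edges evenly, and a large biclique has a tree of constant cost per edge.

The even cover is the main difficulty. One dense subgraph is not enough, because (1) charges for all labels. We first encode $\varphi$ so that local views of a random solution can be sampled without knowing a solution. We then attach random tags to the values in these views. The tags make all edges equally likely, up to a factor of two, to lie in the biclique of a random solution. Appendix B contains the proof.

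**Theorem 2 (Trade-off between time and ratio).** *For every integer $1\le d\le H$, a deterministic algorithm running in time $n\cdot m^{O(2^d)}$ returns a binary label tree $T$ with*
$$\operatorname{cost}(T)\le\Bigl(5+\frac{6+4\ln d}{d}\,H\Bigr)\mathrm{OPT}.$$

The algorithm greedily forms groups of at most $2^d$ labels, solves each group exactly, and joins the groups by a balanced tree. Good groups exist because an optimal binary tree can be cut into layers of depth $d$. Appendix C contains the proof.

**Remark 3.** The lower bound of Theorem 1 holds for trees of any arity, and every tree can be made binary at no more than twice the cost. Prescribing a maximum arity therefore does not remove the hardness.

**Remark 4.** Two positive examples per label is the smallest number for which such a gap can be hard to detect. With one example per label, group the labels by example, put a star on each of the $k$ groups, and join the stars by a balanced tree. The cost is $n+m+O(k\log k)$. This is $O(\mathrm{OPT})$, by (3) and by Lemma 7 applied to one label from each group.

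## 5 Bounds for Particular Running Times

### 5.1 Polynomial Time

**Corollary 5.** *(a) For every $\varepsilon>0$, some deterministic polynomial-time algorithm has ratio $\varepsilon\ln m$.*

*(b) Assume Gap-ETH. For every $a\ge1$ there is $\varepsilon>0$ such that no randomized algorithm running in time $O((n+m)^a)$ has ratio $\varepsilon\ln m$, even on graph instances. In particular, no polynomial-time algorithm has ratio $o(\log m)$.*

*Proof.* For (a), take a sufficiently large constant $d$ in Theorem 2.

For (b), let $\beta,\delta,\Delta$ be given by Gap-ETH. Running the reduction and then an $O((n+m)^a)$-time algorithm takes time $\exp(O(aM\ln r/r))$. Fix $r\ge r_0$ so that this is $O(2^{\beta M})$, and let $\varepsilon:=r^{-13}/100$. Suppose that the algorithm has ratio $\varepsilon\ln m$. Accept $\varphi$ if the returned tree costs less than $r^{-13}m\ln m$. By Theorem 1, this distinguishes the two cases with error at most $0.02$, contradicting Gap-ETH. ∎

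**Corollary 6.** *Assume ETH. There is a constant $c$ such that no randomized polynomial-time algorithm has ratio $\ln m/(\ln\ln m)^c$, even on graph instances.*

*Proof.* Apply the quasi-linear PCP theorem to a formula with $M_0$ clauses. Then apply Theorem 1 with $r:=\lceil(\ln M_0)^{a_0+1}\rceil$. Since $M\ln r/r=o(M_0)$, the reduction followed by any polynomial-time algorithm takes time $2^{o(M_0)}$.

For large $M_0$ we have $\ln m\ge M/r\ge\sqrt{M_0}$, so $\ln M_0\le2\ln\ln m$. Hence $100\,r^{13}\le(\ln\ln m)^c$ for $c:=13a_0+14$. The acceptance rule of the previous proof then decides satisfiability. ∎

### 5.2 Superpolynomial Time

The restriction to polynomial time in Corollary 5(b) is sharp. If $d$ tends to infinity, however slowly, Theorem 2 gives ratio $o(\log m)$. For example, $d=\lfloor\log_2\log_2m\rfloor$ gives ratio
$$O\Bigl(\frac{\log m\,\log\log\log m}{\log\log m}\Bigr)$$
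in quasi-polynomial time.

For any fixed $\gamma\in(0,1)$, the choice $d=\lceil\gamma\log_2m\rceil$ gives ratio $O(\gamma^{-1}\log\log m)$ in time $n\cdot m^{O(m^\gamma)}$. Now suppose that $\rho(m)/\log\log m\to\infty$. A polynomial-time reduction from 3-SAT to $\rho$-approximation, combined with a small enough $\gamma$, would refute ETH. Under ETH, the bounds of Section 5.1 therefore cannot be NP-hardness results.

## 6 Discussion

**Related works.** The closest work is that of Busa-Fekete et al. [5], who posed the question answered here. Jasinska-Kobus et al. [16] give a broader account of PLTs and their costs. Practical methods build the tree by clustering labels [22, 23], or by combining similarity with label frequency [2]. Ghosh et al. [12] studied the merging of sets for database compaction and obtained NP-hardness and logarithmic ratios. Their binary merging cost $\sum_v f(L_v)$ is within a constant factor of (1) on our instances, so our lower bounds apply to it too.

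Several ingredients of our reduction have precedents. Testing constraints that happen to fall inside a random set of variables is the idea of birthday repetition [1]. Manurangsi [18] used it, with a count of bicliques, to prove hardness for Densest $k$-Subgraph. Chalermsook et al. [6] subsampled the vertices of his graph to eliminate bicliques. Manurangsi, Rubinstein and Schramm [20] obtained instances whose small subgraphs are sparse from a strong planted clique hypothesis. These reductions plant a dense subgraph, whereas we need dense subgraphs that cover all edges evenly.

The use of zero knowledge to turn one planted solution into a cover is due to Feige and Kilian [11], who covered vertices by independent sets. Our encoding is a randomized tableau in the style of Kilian [17] and Dwork et al. [10]. Our algorithm combines Baker's shifting technique [3] with the greedy analysis of set cover [7].

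**Conclusion.** Under Gap-ETH, an efficient algorithm can improve the worst-case guarantee of a balanced label tree by any constant factor, but not by an unbounded one. This holds even on data that admit a tree with a constant number of updates per positive label.

**Future work.** To reach ratio $\varepsilon\ln m$, our algorithm needs an exponent of $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ in its running time. Our reduction shows only that the exponent must be polynomially large in $1/\varepsilon$. It would be useful to close this gap, and to decide whether ETH suffices for Corollary 5(b).

---

# Supplementary Material (Appendix)

## Outline

- **Section A:** two bounds on the training cost, and the encoding of formulas.
- **Section B:** proof of Theorem 1.
- **Section C:** proof of Theorem 2.

## A Technical Lemmas

Lemma 7 shows that all trees are expensive when small label sets touch many examples. Lemma 8 builds a cheap tree from an even cover by bicliques. Lemma 9 provides the encoding of formulas.

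**Lemma 7.** *Let $D,t_0\ge1$. If $f(P)\ge\min(|P|,t_0)/D$ for all $P\subseteq[m]$, then*
$$\mathrm{OPT}\ge\frac mD\ln\min(m,t_0).$$

*Proof.* Let $\Phi(x):=x\ln\min(x,t_0)$. Consider an internal node $v$ with $x$ labels below it, and let its children have $x_1,\dots,x_k$ labels. With $y:=\min(x,t_0)$,
$$\Phi(x)-\sum_i\Phi(x_i)=\sum_{i:\,x_i<t_0}x_i\ln\frac y{x_i}\le ky\le D\deg(v)f(L_v).$$
Summed over the internal nodes, the left side telescopes to $\Phi(m)$, because $\Phi(1)=0$. ∎

**Lemma 8.** *Let $G$ be a bipartite graph with $m\ge 2$ edges and no isolated vertices. Let $(U,V)$ be a random pair of vertex sets, one on each side, such that $U\times V$ always consists of edges. Suppose that every edge lies in $U\times V$ with probability in $[p,2p]$, where $p>0$, and that $\mathbb E(|U|+|V|)\le\mu$. Then*
$$\mathrm{OPT}\le75\,m+12H^2\mu/p.$$

*Proof.* Let $q:=\lceil1/p\rceil\le2/p$ and $I:=Hq$. Draw independent copies $(U_i,V_i)$ for $i\le I$. Let $F_i$ be the set of edges first covered by the $i$-th copy. Note that $\mathbb E|U_i||V_i|\le2pm$.

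For each nonempty $F_i$ we build a quadtree. Order $U_i$ and $V_i$. At level $k\in\{0,\dots,H\}$, cut both lists into consecutive blocks of length $2^k$, the last block possibly being shorter. Create a node for each product of two blocks that meets $F_i$. Level $0$ consists of the edges of $F_i$. Level $H$ has one node, since $|U_i|,|V_i|\le m$. Every node has at most four children.

Let $S_{ik}$ be the sum of $f(L_v)$ over level $k$ of this tree, with $S_{ik}=0$ if $F_i$ is empty. Then $S_{ik}\le2|F_i|$, and also
$$S_{ik}\le|U_i|\Bigl\lceil\frac{|V_i|}{2^k}\Bigr\rceil+|V_i|\Bigl\lceil\frac{|U_i|}{2^k}\Bigr\rceil\le2^{1-k}|U_i||V_i|+|U_i|+|V_i|.$$
Use the displayed bound for $i\le kq$ and the bound $2|F_i|$ for $i>kq$. An edge escapes the first $kq$ copies with probability at most $e^{-k}$. Therefore
$$\mathbb E\sum_iS_{ik}\le8k2^{-k}m+I\mu+2e^{-k}m.$$
Multiply by four and sum over $1\le k\le H$. The quadtrees contribute at most $69m+4HI\mu$ to the expected cost.

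Finally, join the roots of the quadtrees and the uncovered edges by a balanced binary tree. The expected number of uncovered edges is at most $me^{-H}\le1$. By (2), the join costs at most $2H(I\mu+2)$ in expectation. Using $n\le2m$ and $H\le m$, the expected total cost is at most
$$75m+6HI\mu\le75m+12H^2\mu/p.\qquad∎$$

We now encode a $\Delta$-bounded formula $\varphi$ with $M$ clauses as a system of *cells* and *tests*. Every clause has three literals, with repetitions allowed. We identify $\mathbb F_2^3$ with the additive group of $\mathbb F_8$.

Each variable $x$ has four *share* cells $s_{x,j}\in\mathbb F_2$, $j\in[4]$. Each clause $c$ has sixteen cells:

- $z_{c,t,j}\in\mathbb F_8$ for $t\in\{0,1,2\}$ and $j\in[4]$;
- $g_{c,t}=(\sigma_{c,t},\xi_{c,t})$ for $t\in\{1,2,3\}$, where $\sigma_{c,t}\in\mathbb F_8\setminus\{0\}$ and $\xi_{c,t}\in\mathbb F_8^4$ has coordinate sum zero;
- $o_c$, a vector in $\mathbb F_8^4$ with nonzero coordinate sum.

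We write $z_{c,3,j}$ for the $j$-th coordinate of $o_c$. We call $j$ the *column* and $(z_{c,t,j})_{j\in[4]}$ the $t$-th *row* of $c$. Clause $c$ has two kinds of tests.

- *Input tests.* For $k\in[3]$ and $j\in[4]$, let $x$ be the variable of the $k$-th literal. The $k$-th bit of $z_{c,0,j}$ must equal $s_{x,j}$, except that it must equal $s_{x,j}+1$ if $j=1$ and the literal is negated.
- *Step tests.* For $t\in[3]$ and $j\in[4]$, we require $z_{c,t,j}=\sigma_{c,t}\,z_{c,t-1,j}+\xi_{c,t,j}$.

The number $N$ of cells satisfies $16M\le N\le28M$. Each cell has fewer than $2^{12}$ possible values, and each test involves at most three cells.

The *scope* of $s_{x,j}$ is $\{x\}$. The scope of a cell of clause $c$ is the set of variables of $c$. Two cells are *near* if their scopes intersect, which defines a graph of degree at most $60\Delta$. A set $Q$ of cells is *safe* if every connected component of the subgraph induced by $Q$ has at most three cells.

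**Lemma 9.** *Let $\kappa:=\delta/(56\Delta)$. There is an absolute constant $C_0$ such that the following hold.*

*(a) If $\varphi$ is $\delta$-unsatisfiable, every assignment to the cells violates at least $2\kappa N$ tests on pairwise disjoint sets of cells.*

*(b) For every $\varphi$ and every safe $Q$, there is a probability distribution $\nu(Q,\cdot)$ on assignments to $Q$ whose values are computable in polynomial time. If $\nu(Q,\alpha)>0$, then $\nu(Q,\alpha)\ge C_0^{-|Q|}$ and $\alpha$ passes every test contained in $Q$.*

*(c) If $\varphi$ is satisfiable, there is a random assignment $\pi$ to all cells whose restriction to each safe $Q$ has distribution $\nu(Q,\cdot)$.*

*Proof.* (a) Given an assignment to the cells, set $x:=\sum_js_{x,j}$ for each variable. Suppose that all tests of $c$ pass. The sum of row $0$ is then the vector of truth values of the three literals. Each step multiplies the row sum by a nonzero scalar, and the sum of row $3$ is nonzero. Hence $c$ is satisfied.

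We can therefore choose one violated test from each of at least $\delta M$ clauses. Tests of different clauses can meet only in a share cell. Each test has at most one share cell, and each share cell lies in at most $\Delta$ chosen tests. So at least $\delta M/\Delta\ge2\kappa N$ of the chosen tests are pairwise disjoint.

(b) We define $\nu(Q,\cdot)$ by sampling the components of $Q$ independently. Fix a component $X$, so that $|X|\le3$. Choose the first column $j^*$ that contains no $s$-cell or $z$-cell of $X$. For every clause $c$ with $o_c\in X$, choose the first $t_c\in[3]$ with $g_{c,t_c}\notin X$. Both choices are possible because $|X|\le 3$.

For the variables in the scopes of $X$ and the clauses with a cell in $X$, draw the following objects independently and uniformly:

1. the shares outside column $j^*$;
2. all cells $g_{c,t}$ except the chosen cells $g_{c,t_c}$;
3. for each chosen $t_c$, row $t_c$ of $c$, among the vectors with nonzero sum.

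Compute the remaining entries from the equations in the tests. The entries outside column $j^*$ can all be computed in this way. For a clause with $o_c\in X$, all entries from row $t_c$ onward can be computed as well. Thus every cell of $X$ receives a value.

The equations that we did not enforce belong to column $j^*$ or involve some $g_{c,t_c}$. None of the corresponding tests is contained in $X$. The cells of a test are pairwise near, so a test contained in $Q$ lies in one component. Hence every such test passes. The experiment for $X$ involves at most three clauses and nine variables, so its sample space has bounded size. This gives the constant $C_0$ and the computability claim.

(c) Fix a satisfying assignment. For each variable, draw four shares uniformly subject to their sum being its value. Draw all $g_{c,t}$ uniformly, with all these draws independent. Compute the other cells from the tests. Every row has nonzero sum, so the result $\pi$ is a valid assignment. Distinct components of $Q$ depend on disjoint sets of draws and are therefore independent.

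It remains to compare $\pi$ with the experiment for one component. The objects in items 1 and 2 are independent and uniform under $\pi$. Now condition on all shares and on all $g$-cells other than the chosen ones. Row $t_c-1$ of $c$ is then a fixed vector $z$ with nonzero sum. The vector $\sigma_{c,t_c}z+\xi_{c,t_c}$ has a uniform nonzero sum, and it is uniform given that sum. These vectors are independent across clauses, so they have the distribution in item 3. The cells of $X$ are the same functions of items 1–3 in both experiments. ∎

## B Proof of Theorem 1

Implicit constants in this section depend only on $\delta$ and $\Delta$, and $r_0$ is sufficiently large in terms of them. Encode $\varphi$ as above and set
$$\lambda:=\frac{\kappa N}{16r^3},\qquad \Lambda:=\frac{4N\ln r}{r},\qquad Z:=\Bigl(1+\frac1r\Bigr)^N,\qquad h:=N^3.$$
Then $\lambda\le\Lambda\le N$. Since $N\ge r^6$, we also have $\lambda\ge\kappa\sqrt N/16$. Each of the fixed polynomials in $N$ appearing below is therefore at most $e^{\lambda/8}$.

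### B.1 Construction of the graph

We first select a family of views that have nearly equal probabilities. Consider the pairs $(Q,\alpha)$ with $Q$ safe, $|Q|\le2N/r$ and $\nu(Q,\alpha)>0$. Give such a pair the weight $r^{-|Q|}\nu(Q,\alpha)/Z$.

The total weight is the probability that a random set, containing each cell independently with probability $1/(r+1)$, is safe and has size at most $2N/r$. The size condition holds with probability at least $1/2$ by Markov's inequality. A set is safe exactly when it contains none of the $O(N)$ connected sets of four cells. All these conditions are decreasing events, and decreasing events under a product measure are positively correlated (Harris's inequality [13]). The total weight is thus at least
$$\tfrac12(1-r^{-4})^{O(N)}\ge\tfrac12e^{-\lambda/8}.$$

Divide the pairs into $O(N^2)$ classes according to $|Q|$ and $\lfloor\log_2\nu(Q,\alpha)\rfloor$. Let $\mathcal C$ be the heaviest class. Its pairs have $|Q|=\ell$ and $\nu(Q,\alpha)\in[\nu_0,2\nu_0)$ for some $\ell\le2N/r$ and some $\nu_0$. Define
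$$p_L:=\nu_0r^{-\ell},\qquad p_R:=(1-1/r)^N.$$
The weight of $\mathcal C$ is at least $2e^{-\lambda/4}$ and at most $2p_L|\mathcal C|/Z$. Hence
$$p_L|\mathcal C|\ge Ze^{-\lambda/4}.\tag{4}$$

A *token* is a triple $(i,b,\tau)$ consisting of a cell $i$, a value $b$ of that cell, and a *tag* $\tau\in[r]$. Let $\Omega$ be the set of tokens, so that $N\le|\Omega|\le2^{12}rN$. Every vertex of the graph carries an independently drawn subset of $\Omega$.

- There are $n_L:=\lceil h/p_L\rceil$ left vertices. Each draws $(Q,\alpha)$ uniformly from $\mathcal C$, draws independent uniform tags $\tau_i$, and carries $u=\{(i,\alpha_i,\tau_i):i\in Q\}$.
- There are $n_R:=\lceil h/p_R\rceil$ right vertices. Each carries a set $w$ obtained from $\Omega$ by deleting, independently for every pair $(i,b)$, one token $(i,b,\tau)$ with a uniform tag.

A left vertex and a right vertex are adjacent if $u\subseteq w$. Vertices that carry equal sets remain distinct. The output is this graph with its isolated vertices removed.

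By Lemma 9(b), $1/p_L\le2(C_0r)^{2N/r}$. Also $1/p_R\le e^{2N/r}$. It follows that
$$n_L+n_R\le e^\Lambda,\qquad \ln m\le2\Lambda.\tag{5}$$
There are $e^{O(\Lambda)}$ pairs $(Q,\alpha)$ with $|Q|\le2N/r$, so $\mathcal C$ can be found by enumeration. The whole construction takes time $e^{O(\Lambda)}=\exp(O(M\ln r/r))$.

Given its set, a left vertex has binomial degree with mean $n_R(1-1/r)^\ell\ge h$. By the Chernoff bound, all left degrees are at least half of this mean, except with probability $e^{\Lambda-h/8}$. Put $p:=p_L(1-1/r)^{N-\ell}$. On this event,
$$pm\ge\tfrac12(n_Lp_L)(n_Rp_R)\ge\tfrac12h^2.\tag{6}$$
In particular, $m\ge1/p\ge e^{(N-\ell)/r}\ge e^{M/r}$.

### B.2 The satisfiable case

Fix any outcome of the construction that satisfies (6). Draw $\pi$ from Lemma 9(c), draw independent uniform tags $\theta_i$ for all cells, and let
$$S:=\{(i,\pi_i,\theta_i): i\text{ is a cell}\}.$$
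Let $U$ consist of the left vertices with $u\subseteq S$, and let $V$ consist of the right vertices with $S\subseteq w$. Then $U\times V$ consists of edges.

A left vertex built from $(Q,\alpha)$ lies in $U$ with probability $\nu(Q,\alpha)r^{-\ell}\le2p_L$. A right vertex lies in $V$ with probability $p_R$, because given $\pi$ each $\theta_i$ has to avoid one value. Thus
$$\mathbb E(|U|+|V|)\le2n_Lp_L+n_Rp_R\le6h.$$

Now fix an edge $(u,w)$. Condition on $\pi$ and on the event $u\subseteq S$. The tokens of $S$ at the cells of $Q$ lie in $w$, since $u\subseteq w$. Each of the other $N-\ell$ tokens lies in $w$ independently with probability $1-1/r$. Therefore
$$\Pr[u\subseteq S\subseteq w]=\nu(Q,\alpha)\,r^{-\ell}(1-1/r)^{N-\ell}\in[p,2p].$$

By (5), $H\le4N$. Lemma 8 and (6) now give
$$\mathrm{OPT}\le75m+\frac{72H^2h}{p}\le\Bigl(75+\frac{144H^2}{N^3}\Bigr)m\le80m.$$

### B.3 The $\delta$-unsatisfiable case

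Call a set $A\subseteq\Omega$ *small* if $|A|\le N+r\lambda$, and *large* otherwise. We first show that a small set rarely contains a left vertex, and that a large set rarely fits inside a right vertex.

**Lemma 10.** *Suppose that $\varphi$ is $\delta$-unsatisfiable, and let $u$ and $w$ be drawn as in the construction. For every fixed $A\subseteq\Omega$,*
$$n_L\Pr[u\subseteq A]\le e^{-\lambda/2}\ \text{ if $A$ is small},\qquad n_R\Pr[A\subseteq w]\le e^{-\lambda/2}\ \text{ if $A$ is large}.$$

*Proof.* Let $A$ be large, and let $a_{ib}$ be the number of its tokens with cell $i$ and value $b$. Bernoulli's inequality gives
$$\Pr[A\subseteq w]=\prod_{i,b}\Bigl(1-\frac{a_{ib}}r\Bigr)\le(1-1/r)^{|A|}\le p_Re^{-\lambda}.$$
The second claim follows because $n_Rp_R\le2h\le e^{\lambda/8}$.

Now let $A$ be small. Call a set of tokens *admissible* if it has at most one token per cell and its values pass every test whose cells it covers. We claim that
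$$\Psi(A):=\sum_{u'\subseteq A\text{ admissible}}r^{-|u'|}\le Ze^{-\lambda}.\tag{7}$$

Let $a_i$ be the number of tokens of $A$ at cell $i$, and let $N_0$ be the number of cells with $a_i=0$. Independently for each cell with $a_i>0$, pick one of its tokens in $A$ uniformly, and keep it with probability $a_i/(r+a_i)$. A given $u'\subseteq A$ with at most one token per cell is the set of kept tokens with probability $r^{-|u'|}/\prod_i(1+a_i/r)$. Hence
$$\Psi(A)=\prod_i\Bigl(1+\frac{a_i}r\Bigr)\cdot\Pr[\text{the kept set is admissible}].\tag{8}$$

By concavity, $\ln(1+a/r)\le\ln(1+1/r)+(a-1)/(r+1)$ for all $a\ge0$. At $a=0$, the slack in this inequality is
$$\ln\Bigl(1+\frac1r\Bigr)-\frac1{r+1}\ge\frac1{2(r+1)^2}\ge\frac1{8r^2}.$$
Summing over the cells and using $|A|-N\le r\lambda$, we obtain
$$\prod_i\Bigl(1+\frac{a_i}r\Bigr)\le Z\exp\Bigl(\lambda-\frac{N_0}{8r^2}\Bigr).\tag{9}$$

If $N_0>\kappa N$, then $N_0/(8r^2)\ge2\lambda$, and (7) follows from (8) and (9).

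Suppose instead that $N_0\le\kappa N$. Condition on the picked tokens, and extend their values arbitrarily to the remaining $N_0$ cells. By Lemma 9(a), this assignment violates at least $2\kappa N$ disjoint tests. At least $\kappa N$ of them avoid the cells with $a_i=0$. Every picked token is kept with probability at least $1/(2r)$. So each of these tests has all its tokens kept with probability at least $1/(8r^3)$, independently of the others. The probability in (8) is therefore at most $\exp(-\kappa N/(8r^3))=e^{-2\lambda}$. Together with (9), this proves (7).

The set $u$ is uniform over $|\mathcal C|r^\ell$ sets of size $\ell$, all admissible by Lemma 9(b). By (7) and (4),
$$\Pr[u\subseteq A]\le\frac{\Psi(A)}{|\mathcal C|}\le p_Le^{-3\lambda/4}.$$
The first claim follows because $n_Lp_L\le2h\le e^{\lambda/8}$. ∎

The next lemma turns these two estimates into sparsity of all small subgraphs. Set
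$$K:=\Bigl\lceil\frac{4|\Omega|}\lambda\Bigr\rceil=O(r^4),\qquad D:=\Bigl\lceil\frac{8K\Lambda}\lambda\Bigr\rceil=O(r^6\ln r),\qquad t_0:=e^{\Lambda/D}.$$

**Lemma 11.** *Suppose that $\varphi$ is $\delta$-unsatisfiable. With probability at least $1-e^{-N}-8e^{-\lambda/8}$, the graph has no nonempty subgraph with at most $t_0$ vertices and minimum degree at least $D$.*

*Proof.* Call a tuple of $K$ distinct left vertices *good* if the union of their sets is large. Call a tuple of $K$ distinct right vertices *good* if the intersection of their sets is small.

If a left tuple is not good, all its sets lie in one small $A$. If a right tuple is not good, all its sets contain one large $A$. By Lemma 10 and a union bound over $A$ and over the tuples, every tuple is good except with probability
$$2^{|\Omega|}e^{-K\lambda/2}\le e^{-|\Omega|}\le e^{-N}.$$

A *certificate of length $t$* is a sequence of $t$ distinct vertices with the following additional data. At most $Kt/D$ positions are declared *free*. Each other position has a list of $K$ earlier positions on the opposite side. The vertices at the listed positions must form a good tuple, and they must all be adjacent to the vertex at that position.

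Suppose that all tuples are good and that some subgraph on $t$ vertices has minimum degree at least $D$. Order its vertices uniformly at random. For a vertex of degree $d'$ in the subgraph, the number of earlier neighbors is uniform on $\{0,\dots,d'\}$. It is less than $K$ with probability at most $K/D$. Some order therefore has at most $Kt/D$ vertices with fewer than $K$ earlier neighbors. Declaring these free gives a certificate of length $t$.

We now bound the expected number of certificates of length $t\le t_0$, without conditioning on the event that all tuples are good. There are at most $4^t$ ways to choose the sides of the positions and the free positions. There are at most $t^{Kt}\le e^{\lambda t/8}$ ways to choose the lists.

Fix these choices and a sequence of distinct vertices, and reveal their sets in order. At a non-free position, the goodness of the listed tuple is already determined, and the new set is independent of everything revealed. If the tuple is good, Lemma 10 bounds the probability of the required adjacencies. The bound is $e^{-\lambda/2}/n_L$ for a left vertex and $e^{-\lambda/2}/n_R$ for a right vertex.

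After summing over the sequences, each non-free position contributes a factor of at most $e^{-\lambda/2}$, and each free position a factor of at most $e^\Lambda$. Since $K/D\le\lambda/(8\Lambda)\le1/4$, the expected number of certificates of length $t$ is at most
$$4^t\,e^{\lambda t/8}\,e^{\Lambda Kt/D}\,e^{-(\lambda/2)(3t/4)}\le\bigl(4e^{-\lambda/8}\bigr)^t.$$
The sum over $t\ge1$ is at most $8e^{-\lambda/8}$, and Markov's inequality completes the proof. ∎

On the event of Lemma 11, every set of $t\le t_0$ vertices spans at most $Dt$ edges. To see this, repeatedly delete a vertex of degree less than $D$. Consequently, every edge set $P$ has $f(P)>t_0$ or $|P|\le Df(P)$. In both cases $f(P)\ge\min(|P|,t_0)/D$.

By (5), $\ln t_0=\Lambda/D\ge(\ln m)/(2D)$. Lemma 7 gives
$$\mathrm{OPT}\ge\frac{m\ln m}{2D^2}\ge r^{-13}\,m\ln m,$$
where the last step uses $D=O(r^6\ln r)$ and $r\ge r_0$.

For large $r_0$, the failure probabilities of (6) and of Lemma 11 sum to less than $0.01$. This proves Theorem 1. ∎

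## C Proof of Theorem 2

For a binary tree $T$, let $B(T):=\sum_{v\text{ internal}}f(L_v)$. A binary tree on all labels has $\operatorname{cost}(T)=n+2B(T)$. Let $B^*(P)$ be the minimum of $B$ over binary trees on $P$, with $B^*(P)=0$ when $|P|\le1$. Deleting leaves shows that $B^*$ is monotone. Replacing every node of degree $k$ in an optimal tree by $k-1$ binary nodes shows that
$$B^*([m])\le\mathrm{OPT}.$$
Define
$$\Gamma(P):=B^*(P)+d\,f(P),\qquad \omega(P):=\sum_{j\in P}f(\{j\}).$$
The function $\Gamma$ is monotone, and $\omega$ is additive with $\omega([m])=W$.

**Lemma 12.** *The labels can be partitioned into sets $P_0,P_1,\dots,P_k$, possibly empty and each of size at most $2^d$, such that $\sum_{i\ge1}\Gamma(P_i)\le2\,\mathrm{OPT}$.*

*Proof.* Let $T^*$ attain $B^*([m])$. For $a\in\{0,\dots,d-1\}$, mark the internal nodes whose depth is congruent to $a$ modulo $d$. By averaging, we can choose $a$ so that
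$$\sum_{v\text{ marked}}f(L_v)\le B(T^*)/d.$$

For a marked node $v$, let $P_v$ be the set of leaves whose nearest marked ancestor is $v$. Let $P_0$ be the set of leaves with no marked ancestor. The leaves of $P_v$ are within distance $d$ of $v$, and those of $P_0$ have depth at most $a$. All these sets therefore have size at most $2^d$.

Restrict $T^*$ to $P_v$ and contract the nodes with one child. Every remaining internal node lies on a path from $v$ to a leaf of $P_v$. Its nearest marked ancestor, counting the node itself, is thus $v$. The restrictions for different $v$ use disjoint sets of internal nodes, so $\sum_vB^*(P_v)\le B(T^*)$. Since $f(P_v)\le f(L_v)$, we get $\sum_v\Gamma(P_v)\le2B(T^*)\le2\,\mathrm{OPT}$. ∎

**The algorithm.** First compute $B^*(P)$, and a tree attaining it, for all $|P|\le2^d$. For $|P|\ge2$, this uses the recursion
$$B^*(P)=f(P)+\min_{\emptyset\ne P'\subsetneq P}\bigl(B^*(P')+B^*(P\setminus P')\bigr).$$
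Then perform the following steps for every set $P_0$ of at most $2^d$ labels, and return the cheapest tree found.

1. Set $R:=[m]\setminus P_0$.
2. While $\omega(R)>W/d$, choose $P\subseteq R$ with $|P|\le2^d$ and $\omega(P)>0$ that minimizes $\Gamma(P)/\omega(P)$. Make $P$ a group and remove it from $R$.
3. Make each label still in $R$ a group of its own.
4. Put an optimal binary tree on each group, and join these trees by a balanced binary tree.
5. Join the result with an optimal binary tree on $P_0$ under a new root. If one of the two parts is empty, keep just the other.

There are $m^{O(2^d)}$ sets of at most $2^d$ labels, so the running time is $n\cdot m^{O(2^d)}$.

**The analysis.** Consider the run that uses the set $P_0$ of Lemma 12. In each iteration of step 2, the sets $P_i\cap R$ with $i\ge1$ partition $R$. By monotonicity, their total $\Gamma$-value is at most $2\,\mathrm{OPT}$. The chosen set therefore satisfies
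$$\Gamma(P)\le2\,\mathrm{OPT}\cdot\frac{\omega(P)}{\omega(R)}.$$
The fraction is at most $1$ in the last iteration. In every earlier iteration it is at most $\ln\bigl(\omega(R)/\omega(R\setminus P)\bigr)$. These logarithms sum to at most $\ln d$, because $\omega(R)$ starts at no more than $W$ and exceeds $W/d$ before the last iteration.

The singletons of step 3 have total $\Gamma$-value $d\,\omega(R)\le W\le\mathrm{OPT}$, by (3). Summing over all groups,
$$\sum_P\Gamma(P)\le(3+2\ln d)\,\mathrm{OPT}.$$

By (2) and $d\le H$, the tree of step 4 has $B$-value at most
$$\sum_P\bigl(B^*(P)+Hf(P)\bigr)\le\frac Hd\sum_P\Gamma(P).$$
Step 5 adds at most $B^*(P_0)+n\le\mathrm{OPT}+n$. Using $n\le\mathrm{OPT}$, the final tree satisfies
$$\operatorname{cost}(T)\le3n+2\,\mathrm{OPT}+\frac{2H}d(3+2\ln d)\,\mathrm{OPT}\le\Bigl(5+\frac{6+4\ln d}{d}\,H\Bigr)\mathrm{OPT}.\qquad∎$$
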